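\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{maintheorem}{Theorem 1 (Complete version)}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\field}{\mathbb{F}}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Bipartite Matching Below the Matrix Multiplication Bound\\ in the Congested Clique Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gall [DISC'16] showed that in the congested clique model the size of a maximum matching can be computed within the known bound for matrix multiplication, $n^{1-2/\omega+o(1)}$ rounds, which is now $O(n^{0.1112})$. He asked whether a matching can also be found that fast. We show that in bipartite graphs it can be found polynomially faster. We give a randomized algorithm that finds a maximum matching and a minimum vertex cover of an unweighted bipartite graph in $O(n^{0.0683})$ rounds, using unrestricted local computation as the model allows. The previous bound for finding the matching was $\tilde O(\sqrt n)$. Our exponent is smaller than $1-2/\omega$ for every possible value $\omega>2$, and it also holds for vertex-disjoint paths and minimum vertex separators between two vertex sets of a directed graph. For unweighted non-bipartite graphs we do not go below the matrix multiplication bound, but we find a maximum matching in $n^{1-2/\omega+o(1)}$ randomized rounds, which answers Le Gall's question.
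\end{abstract}

\section{Introduction}
\paragraph{Background.}
The congested clique consists of $n$ nodes working in synchronous rounds. In each round every node may send a different message of $O(\log n)$ bits to every other node. Local computation is free. For a problem on an $n$-vertex graph, each node starts with the edges incident to one vertex.

Exact graph algorithms in this model often rest on matrix multiplication. Censor-Hillel et al.~\cite{CKKLPS} multiply two $n\times n$ matrices in $n^{1-2/\omega+o(1)}$ rounds, where $\omega$ is the exponent of matrix multiplication. We call this the \emph{matrix multiplication bound}. The recent inequality $\omega\le 9/4$ \cite{OpenAI,ABZ} makes it at most $n^{1/9+o(1)}$. Le Gall~\cite{LeGall} obtained the same bound for the rank of a matrix, and hence for the \emph{size} of a maximum matching. He also computed minimum vertex covers of bipartite graphs in $n^{1-1/\omega+o(1)}$ rounds, and left open the problem of \emph{finding} a perfect matching. For bipartite graphs, the flow algorithm of Forster and de Vos~\cite{FdV} later found a maximum matching in $\tilde O(\sqrt n)$ rounds. To our knowledge these are the best previous bounds. An approach that works with the full Tutte matrix of a dense graph has the matrix multiplication bound as its natural limit.

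\paragraph{Our results.}
We show that bipartite matching is not subject to this limit. Throughout the paper graphs are unweighted, and randomized algorithms are correct with high probability.

\begin{theorem}[Simplified version]\label{th:main}
In the congested clique model, a maximum matching and a minimum vertex cover of a bipartite graph can be found by a randomized algorithm in $O(n^{0.0683})$ rounds.
\end{theorem}

This improves the known bound even for deciding whether a bipartite graph has a perfect matching. The complete version, in Section~\ref{sec:main}, gives the exponent in terms of rectangular matrix multiplication, and the value $0.0683$ comes from the bounds of \cite{Uznanski,ABZ}. The improvement itself does not depend on these bounds. Our exponent is always at most $(\omega-2)/(3\omega-4)$, which is smaller than $1-2/\omega$ unless $\omega=2$. This is a comparison between upper bounds: no superconstant lower bound is known for matrix multiplication in this model.

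One of our tools also settles the question of \cite{LeGall} for all graphs.

\begin{theorem}\label{th:general}
In the congested clique model, a maximum matching of an arbitrary graph can be found by a randomized algorithm that uses $O(\log^2n)$ products of $n\times n$ matrices and $O(\log^2n)$ further rounds, and thus $n^{1-2/\omega+o(1)}$ rounds in total.
\end{theorem}

\paragraph{Applications of our results.}
Table~\ref{table} lists the consequences of the two theorems. They cover, on bipartite graphs, all the matching problems in the summary table of \cite{LeGall}.

\begin{table}[t]
\centering
\caption{Randomized round complexities for unweighted graphs. Earlier bounds are evaluated with $\omega\le 9/4$. Three of the entries citing \cite{FdV} combine its flow algorithm with a transitive closure.}\label{table}
\vspace{2mm}
\begin{tabular}{|l|ll|ll|}\hline
Problem & \multicolumn{2}{l|}{Round complexity} & \multicolumn{2}{l|}{Previously}\\\hline
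Size of a maximum matching (bipartite) & $O(n^{0.0683})$ & Th.~\ref{th:main} & $O(n^{0.1112})$ & \cite{LeGall}\\
Finding a maximum matching (bipartite) & $O(n^{0.0683})$ & Th.~\ref{th:main} & $\tilde O(\sqrt n)$ & \cite{FdV}\\
Minimum vertex cover (bipartite) & $O(n^{0.0683})$ & Th.~\ref{th:main} & $\tilde O(\sqrt n)$ & \cite{FdV}\\
Disjoint $S$--$T$ paths, minimum separator & $O(n^{0.0683})$ & Cor.~\ref{cor:paths} & $\tilde O(\sqrt n)$ & \cite{FdV}\\
Gallai--Edmonds, allowed edges (bipartite) & $O(n^{0.0683})$ & Cor.~\ref{cor:GE} & $\tilde O(\sqrt n)$ & \cite{FdV}\\
Finding a maximum matching (general) & $O(n^{0.1112})$ & Th.~\ref{th:general} & --- & \\\hline
\end{tabular}
\end{table}

\paragraph{Techniques and related work.}
Fix a parameter $k$. An approximation algorithm running for about $k$ rounds finds a matching that is at most $n/k$ edges short of the maximum (Section~\ref{sec:approx}). It remains to find $n/k$ disjoint augmenting paths. Algebraically this is a dense linear system with only $n/k$ right-hand sides. For a general system this does not seem to help. A \emph{triangular} system, however, costs only about $k$ rounds plus one product of an $n\times n$ matrix by an $n\times(n/k)$ matrix. In Section~\ref{sec:dag} we find the paths themselves at this cost, in any graph that becomes acyclic when about $n/k$ given vertices are deleted.

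We then reduce arbitrary directed graphs to such graphs (Section~\ref{sec:reduction}). The reduction uses an expander hierarchy, whose construction requires flow computations. The main observation is that the approximation algorithm suffices to build the hierarchy until about $n/k$ vertices remain on its top level, and that this is exactly the point at which algebra can take over. Balancing $k$ against the cost of the rectangular product gives Theorem~\ref{th:main}.

Several ingredients come from earlier work. The passage from a directed expander hierarchy \cite{BBST} to an acyclic graph with few copies of each vertex is the DAG projection of Haeupler, Jiang and Saranurak~\cite{HJS}, of which we use a truncated variant. We build the hierarchy with the cut-matching game \cite{KRV,Louis}, using fake edges and pruning as in \cite{BPS}. Cheung, Lau and Leung~\cite{CLL} already exploited that linear algebra is cheaper on acyclic graphs. Our approximation algorithm is the box-constrained Newton method of \cite{CMTV,ALOW}; a similar number of iterations was obtained differently in \cite{AJJST}. Theorem~\ref{th:general} adapts the approach of Karp, Upfal and Wigderson~\cite{KUW}, and its analogue for parallel machines is due to Sankowski~\cite{Sankowski}. The results closest in spirit to Theorem~\ref{th:main} are recent parallel algorithms that avoid the cost of a transitive closure for single-source reachability \cite{ABPS,KP}.

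\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
We write $\Oh(g)$ for a quantity bounded by $g\cdot n^{o(1)}$. ``With high probability'' (w.h.p.) means with probability $1-n^{-c}$ for any prescribed constant $c$. Algebraic computations take place in a field $\field$ of characteristic $3$ whose order is a sufficiently large polynomial in $n$. By the Schwartz--Zippel lemma, each nonzero polynomial that we evaluate at a random point is nonzero there w.h.p. We write $A[X,Y]$ for the submatrix of $A$ with rows $X$ and columns $Y$, where $\ast$ stands for all indices. Disjoint paths are always vertex-disjoint.

\paragraph{Communication in the congested clique model.}
We use Lenzen's routing scheme.
\begin{lemma}[\cite{Lenzen}]\label{lem:route}
For $r\ge1$, any set of messages of which each node sends and receives at most $rn$ can be delivered in $O(r)$ rounds.
\end{lemma}
Matrices are stored with $O(n)$ entries per node, so they can be rearranged in $O(1)$ rounds. One node is the \emph{leader}. It can collect $rn$ words, or make $rn$ words known to all nodes, in $O(r)$ rounds. Some of its local computations take exponential time. One round of a clique with $N\ge n$ nodes can be simulated in $O((N/n)^2)$ rounds, so we may work with auxiliary graphs on $\Oh(n)$ vertices.

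\paragraph{The exponent of matrix multiplication.}
Let $\omega(\gamma)$ be the least number such that the product of a $q\times\ceil{q^\gamma}$ matrix by a $\ceil{q^\gamma}\times q$ matrix over $\field_3$ has a bilinear algorithm of rank $q^{\omega(\gamma)+o(1)}$, and let $\omega=\omega(1)$. The rank does not change when the three dimensions are permuted. The function $\omega(\gamma)$ is convex and $\omega(0)=2$ \cite{LR}. Over every field,
\begin{equation}\label{eq:rect}
\omega(\gamma)\le 1+\gamma+\frac1{4\gamma}\qquad\text{for }\gamma\ge 1/2,
\end{equation}
see \cite{Uznanski} and \cite[Theorem 1.2]{ABZ}. For the rest of the paper we fix a constant $\gamma\in(0,1)$ with $\omega(\gamma)\le 3-\gamma$, and set
\[
\rho=\frac{1-\gamma}{3-\gamma},\qquad k=n^\rho,\qquad f=\ceil{n/k}.
\]

\paragraph{Matchings and disjoint paths.}
Let $D$ be a directed graph with disjoint vertex sets $S$ and $T$. Call the other vertices \emph{inner}, and let $N_0$ be their number. The \emph{split graph} is the bipartite graph with a vertex $v^+$ for each $v\notin T$ and a vertex $v^-$ for each $v\notin S$. It has an edge $u^+v^-$ for each arc $uv$ for which both vertices exist, and an edge $v^+v^-$ for each inner $v$. A \emph{separation} is a partition $(L,Z,R)$ of the vertices of $D$ with $S\cap R=T\cap L=\emptyset$ and no arc from $L$ to $R$. Every $S$--$T$ path meets $Z$.

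\begin{lemma}\label{lem:split}
For $p\ge0$, a matching of size $N_0+p$ in the split graph yields $p$ disjoint $S$--$T$ paths, and conversely. A vertex cover of size $N_0+z$ yields a separation with $|Z|=z$.
\end{lemma}
\begin{proof}
The augmenting paths of the matching $\{v^+v^-\}$ correspond to the $S$--$T$ paths whose internal vertices are inner. This gives the first claim. Given a cover, let $L$ be the set of $v$ such that $v^+$ exists and is not in the cover, and define $R$ likewise with $v^-$. These sets are disjoint, and no arc goes from $L$ to $R$. The remaining set $Z$ consists of the vertices all of whose copies are in the cover. Each inner vertex has at least one copy in the cover, so $|Z|=z$.
\end{proof}

\section{Algebraic Tools and Matchings in General Graphs}\label{sec:algebra}
This section develops the linear algebra that we need and proves Theorem~\ref{th:general}.

\subsection{Products, inverses and triangular systems}
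We start with a variant of the rectangular product of \cite{LeGall}.

\begin{lemma}\label{lem:thin}
Let $f\le s\le n$. A matrix product whose three dimensions are $O(s)$, $O(s)$ and $O(f)$, in any order, can be computed in $\Oh(s/f)$ rounds.
\end{lemma}
\begin{proof}
Let $q=\ceil{n^{1/(3-\gamma)}}$, so that $f=\Theta(q^2)$ and $f/q^\gamma=\Theta(n/q)$. Cut the two long dimensions into $q$ parts and the short one into $\ceil{q^\gamma}$ parts. Each matrix then has $O(q^2)=O(n)$ blocks, and each block has $O(sn/q^2)=O(ns/f)$ entries. We apply to the blocks a bilinear algorithm of rank $t=q^{\omega(\gamma)+o(1)}=\Oh(n)$.

Each node is responsible for $O(s/f)$ positions inside a block and for $n^{o(1)}$ of the $t$ block products. For each of its positions, it collects the entry at that position from every block, computes the $t$ linear combinations, and sends them to the nodes responsible for the products. These nodes multiply locally. The output blocks are formed by the same communication in reverse. Each node sends and receives $\Oh(ns/f)$ field elements, and Lemma~\ref{lem:route} applies.
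\end{proof}

In particular, two $f\times f$ matrices can be multiplied in $n^{o(1)}$ rounds. The next lemma is the known reduction to Hankel matrices \cite{KaltofenPan,EGGSV}.

\begin{lemma}\label{lem:inv}
Let $s=O(n)$. The rank of an $s\times s$ matrix $A$, and its inverse if it exists, can be computed w.h.p.\ with $O(\log n)$ products of $s\times s$ matrices and $O(\log n)$ further rounds.
\end{lemma}
\begin{proof}
Take random matrices $R_1,R_2$ and random vectors $u,v$, and let $N=R_1AR_2$. By repeated doubling, compute the matrix $U$ with rows $u^\tp N^i$ and the matrix $V$ with columns $N^iv$, for $0\le i<s$. The product $C=UNV$ is a Hankel matrix. It is determined by $2s-1$ entries, so all nodes can learn it.

Let $r=\rk(A)$. Clearly $\rk(C)\le r$. The leading $r\times r$ minor of $C$ is a polynomial of degree $O(s^2)$ in the random entries. It is nonzero when $N$ is diagonal with $r$ distinct nonzero entries and $u,v$ are all-one vectors, by the Vandermonde determinant. Hence $\rk(C)=r$ w.h.p. If $r=s$, each node inverts $C$ locally, and $A^{-1}=R_2VC^{-1}UR_1$.
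\end{proof}

\begin{lemma}\label{lem:tri}
Let $A$ be a strictly upper triangular $s\times s$ matrix with $s\le n$, and let $U$ be an $O(f)\times s$ matrix. Then $U(I-A)^{-1}$ can be computed w.h.p.\ in $\Oh(1+s/f)$ rounds.
\end{lemma}
\begin{proof}
For $s\le f$ use Lemmas~\ref{lem:thin} and~\ref{lem:inv}. Otherwise cut the indices into two halves. The two halves of the result are
\[
Y_1=U_1(I-A_{11})^{-1},\qquad Y_2=(U_2+Y_1A_{12})(I-A_{22})^{-1}.
\]
The whole network computes $Y_1$ and then $Y_2$. The product $Y_1A_{12}$ takes $\Oh(s/f)$ rounds by Lemma~\ref{lem:thin}. Each of the $O(\log n)$ levels of the recursion thus takes $\Oh(s/f)$ rounds in total.
\end{proof}

\subsection{Finding a basis made of pairs}
We use the following form of the linear matroid parity problem.

\medskip
\noindent$\mathsf{PAIRS}(r,s)$ --- Basis made of pairs

\noindent\hspace{3mm}Input: a matrix $P\in\field^{r\times s}$, a set $V_0$ of columns, and a set $E$ of edges between columns

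\noindent\hspace{3mm}Output: $J\subseteq E$ such that $V_0$ and the endpoints of $J$, with multiplicity, form a basis of $\field^r$
\medskip

\begin{proposition}\label{prop:pairs}
Let $r,s=O(n)$. If an instance of $\mathsf{PAIRS}(r,s)$ has a solution, one can be found w.h.p.\ with $O(\log^2n)$ matrix products and $O(\log^2n)$ further rounds. Each product has one dimension at most $r$ and the other two at most $\max\{r,s\}$.
\end{proposition}
\begin{proof}
We repeat the following step while $|V_0|<r$. Put each edge of $E$ in a set $E'$ independently with probability $1/2$. Let $\varphi(E')$ be the maximum of $|J\cap E'|$ over all solutions $J$, and call the maximizers \emph{optimal}. An edge lying in no optimal solution is deleted. An edge lying in all optimal solutions is output and removed from $E$, and its endpoints are added to $V_0$. The instance remains solvable.

Fix an edge $e$ and condition on $E''=E'\setminus\{e\}$. If $\varphi(E''\cup\{e\})>\varphi(E'')$, then $e$ is output when $e\in E'$. Otherwise $e$ is deleted when $e\notin E'$. (This is the threshold argument of the isolation lemma~\cite{MVV}.) So each edge leaves $E$ with probability at least $1/2$, and w.h.p.\ we finish after $O(\log n)$ steps. It remains to implement one step with $O(\log n)$ products.

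We first eliminate $V_0$. Append random columns to $P[\ast,V_0]$ to obtain an invertible $r\times r$ matrix, and multiply $P$ on the left by the last $r-|V_0|$ rows of its inverse. Call the result $P'$, and let $a_e,b_e$ be its columns at the endpoints of $e$. Now $J$ is a solution if and only if the vectors $a_e,b_e$ with $e\in J$ form a basis. Define
\[
\Theta(x)=\sum_{e\in E}x_e\,(a_eb_e^\tp-b_ea_e^\tp).
\]
The monomials of the Pfaffian $g(x)$ of $\Theta(x)$ are exactly the products $\prod_{e\in J}x_e$ for the solutions $J$ \cite{Lovasz}. Differentiating $\det\Theta=g^2$ gives
\begin{equation}\label{eq:logder}
\frac{x_e\,\partial_eg}{g}=x_e\,b_e^\tp\,\Theta^{-1}a_e.
\end{equation}
Let $g_1$ be the sum of the terms of $g$ that belong to optimal solutions. Take a random $\xi\in\field^E$ and let $\psi_e=\xi_e\,\partial_eg_1(\xi)/g_1(\xi)$. W.h.p., $\psi_e=0$ exactly when $e$ lies in no optimal solution, and $\psi_e=1$ exactly when it lies in all of them.

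To compute the $\psi_e$, substitute $x_e=\xi_e(1+z)$ for $e\in E'$ and $x_e=\xi_e$ otherwise. Then $\Theta=\Theta_0+z\Theta_1$. Both coefficients have the form $P'AP'^\tp$ with a known matrix $A$, and $\Theta_0$ is invertible w.h.p. Expanded in powers of $1/z$, the left side of (\ref{eq:logder}) is $\psi_e+O(1/z)$. Let $W_0$ and $W_1$ be the coefficients of $z^0$ and $z^{-1}$ in the expansion of $\Theta^{-1}$. Then
\[
\psi_e=\xi_e\,b_e^\tp W_0a_e\quad(e\notin E'),\qquad \psi_e=\xi_e\,b_e^\tp W_1a_e\quad(e\in E').
\]
All these values can be read from $P'^\tp W_0P'$ and $P'^\tp W_1P'$.

Finally, let $N=\Theta_0^{-1}\Theta_1$, so that $\Theta^{-1}=(I+zN)^{-1}\Theta_0^{-1}$. Compute $N^j$ for the least power of two $j\ge r$. The space is the direct sum of the kernel and the image of $N^j$, and both are invariant under $N$. On the kernel, $(I+zN)^{-1}$ is a polynomial in $z$ with constant term $I$. On the image it is $z^{-1}N^{-1}+O(z^{-2})$. Let $N^{\#}$ be zero on the kernel and the inverse of $N$ on the image. Then
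\[
W_0=(I-NN^{\#})\,\Theta_0^{-1},\qquad W_1=N^{\#}\,\Theta_0^{-1}.
\]
Compute $t=\rk(N^j)$. Let $U=N^jR_1$ and $V=R_2N^j$, where $R_1$ is random with $t$ columns and $R_2$ is random with $t$ rows. W.h.p.\ $U$ has the same image as $N^j$ and $V$ has the same kernel, and then $N^{\#}=U(VNU)^{-1}V$. By Lemma~\ref{lem:inv} the step uses $O(\log n)$ products.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
The size $\nu$ of a maximum matching is w.h.p.\ half the rank of the Tutte matrix with random entries \cite{Lovasz}, and is computed by Lemma~\ref{lem:inv}. Add $n-2\nu$ vertices adjacent to all the original ones. The new graph has a perfect matching, and each of its perfect matchings contains a maximum matching of the original graph. Apply Proposition~\ref{prop:pairs} with $P=I$ and $V_0=\emptyset$.
\end{proof}

\section{Disjoint Paths in Almost Acyclic Graphs}\label{sec:dag}
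In this section we find up to $f$ disjoint paths in $\Oh(k)$ rounds when the graph is close to acyclic.

For vertex sets with $|X|=|Y|$, a \emph{linkage} from $X$ to $Y$ is a family of $|X|$ disjoint paths from $X$ to $Y$. Paths of length zero are allowed. For an acyclic graph, let $A$ be the adjacency matrix in topological order, with a separate variable for each arc. We call $W=(I-A)^{-1}$ the \emph{path matrix}. By Lindstr\"om's lemma~\cite{Lindstrom}, $\det W[X,Y]$ is a nonzero polynomial if and only if there is a linkage from $X$ to $Y$. We always evaluate path matrices at fresh random points. Lemma~\ref{lem:tri} computes $O(f)$ rows of $W$, and also $O(f)$ columns if we reverse the graph.

\begin{lemma}\label{lem:link}
Let $D$ be an acyclic graph on $s\le n$ vertices with a known topological order, and let $|X|=|Y|\le f$. If there is a linkage from $X$ to $Y$, one can be found w.h.p.\ in $\Oh(1+s/f)$ rounds.
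\end{lemma}
\begin{proof}
Suppose first that $s\le f$. The vertices of $X\cap Y$ must be paths of length zero, and we delete them. By Lemma~\ref{lem:split} it remains to find a perfect matching in a graph with $O(f)$ vertices. This takes $n^{o(1)}$ rounds by Proposition~\ref{prop:pairs} and Lemma~\ref{lem:thin}.

Otherwise cut the topological order into halves $V_1,V_2$. Let $X_i=X\cap V_i$ and $Y_i=Y\cap V_i$, and let $W_i$ be the path matrix of $D[V_i]$. Use Lemma~\ref{lem:tri} to compute
\[
P=\begin{pmatrix}W_1[X_1,\ast]&0\\0&W_2[\ast,Y_2]^\tp\end{pmatrix},
\]
which has at most $2f$ rows and one column per vertex. Consider the instance of $\mathsf{PAIRS}$ with $V_0=Y_1\cup X_2$ whose edges are the arcs from $V_1$ to $V_2$. Let $J$ be a set of such arcs, with tails $J_1$ and heads $J_2$. Then $J$ is a solution if and only if its endpoints are distinct and lie outside $V_0$, and the matrices
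\[
W_1[X_1,\,Y_1\cup J_1]\qquad\text{and}\qquad W_2[X_2\cup J_2,\,Y_2]
\]
are square and invertible. The crossing arcs of a fixed linkage from $X$ to $Y$ satisfy these conditions w.h.p. So we can find a solution $J$ in $\Oh(s/f)$ rounds, by Proposition~\ref{prop:pairs} and Lemma~\ref{lem:thin}.

For this $J$ there is a linkage from $X_1$ to $Y_1\cup J_1$ in $D[V_1]$ and one from $X_2\cup J_2$ to $Y_2$ in $D[V_2]$. Each has at most $f$ paths. We find them recursively, one after the other, and join them by the arcs of $J$. Each level of the recursion takes $\Oh(s/f)$ rounds.
\end{proof}

\begin{proposition}\label{prop:dag}
Let $\Gamma$ be a directed graph with $\Oh(n)$ vertices. Suppose that all nodes know a set $B$ of $\Oh(f)$ vertices and a topological order of $\Gamma-B$. Let $S,T$ be vertex sets, and let $\nu$ be the maximum number of disjoint $S$--$T$ paths. Then in $\Oh(k)$ rounds the leader can w.h.p.\ obtain at least $\min\{\nu,f\}$ disjoint $S$--$T$ paths, and the set of vertices reachable from $S$.
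\end{proposition}
\begin{proof}
By attaching new pendant vertices, we may assume that $S$, $T$ and $B$ are disjoint, that no arc enters $S$, and that no arc leaves $T$. Replace each $b\in B$ by a vertex $b^{\rm out}$ carrying its outgoing arcs and a vertex $b^{\rm in}$ carrying its incoming arcs, and add the arc $b^{\rm out}b^{\rm in}$. The result is acyclic: put all $b^{\rm out}$ first and all $b^{\rm in}$ last. Let $S'=S\cup B^{\rm out}$ and $T'=T\cup B^{\rm in}$.

Take $\nu$ disjoint $S$--$T$ paths of $\Gamma$, cut them at the vertices of $B$, and add the new arc of each unused $b$. This gives $|B|+\nu$ disjoint $S'$--$T'$ paths. Conversely, take $|B|+d$ disjoint $S'$--$T'$ paths and identify each $b^{\rm in}$ with $b^{\rm out}$. The paths combine into disjoint paths and cycles. A component with $j$ vertices of $B$ consists of at most $j$ pieces, unless it is an $S$--$T$ path, in which case it has $j+1$. So at least $d$ components are $S$--$T$ paths.

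Let $p=|B|+f$. Add a set $S_0$ of $p$ vertices with arcs to all of $S'$, and a set $T_0$ of $p$ vertices with arcs from all of $T'$. Choose $n'=\Oh(n)$ such that the graph has at most $n'$ vertices and $p\le n'^{\,1-\rho}$. We apply the previous lemmas on a simulated clique with $n'$ nodes. Compute the rank $r$ of $W[S_0,T_0]$ by Lemmas~\ref{lem:inv} and~\ref{lem:tri}. W.h.p.\ $r\ge|B|+\min\{\nu,f\}$. The vertices of $S_0$ are interchangeable, and so are those of $T_0$. Hence any $r$ of the former have a linkage to any $r$ of the latter, and Lemma~\ref{lem:link} finds it.

For reachability, compute the rows of $W$ indexed by $B^{\rm out}$ and by one vertex of $S_0$. W.h.p.\ their nonzero entries show what is reachable from each $b^{\rm out}$, and from $S'$, in the acyclic graph. Compute also the row of an added vertex with arcs only to $S$. A transitive closure on $|B|+1$ vertices then gives the vertices of $B$ reachable from $S$ in $\Gamma$, and hence all reachable vertices. This closure needs $O(\log n)$ Boolean products of dimension at most $p$. The Boolean product of $0/1$ matrices $A_1,A_2$ is w.h.p.\ the support of $A_1RA_2$, for a random diagonal matrix $R$.
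\end{proof}

\section{Matchings with Additive Error}\label{sec:approx}
In this section we compute a matching and a vertex cover whose sizes differ by at most $f$. We use the following special case of a result of Forster and de Vos.

\begin{lemma}[{\cite[Theorem 1.2]{FdV}}]\label{lem:sparsifier}
Let a graph on $N$ vertices have positive integer weights $w_{uv}\le N^{O(1)}$, and let $Q(\delta)=\sum_{uv}w_{uv}(\delta_u-\delta_v)^2$. A clique of $N$ nodes can w.h.p.\ compute in $(\log N)^{O(1)}$ rounds a reweighted subgraph with $O(N\log^4N)$ edges whose form $\tilde Q$ satisfies $Q\le\tilde Q\le3Q$.
\end{lemma}

\begin{proposition}\label{prop:approx}
In a bipartite graph with $N=\Oh(n)$ vertices, the leader can w.h.p.\ obtain in $\Oh(k)$ rounds a matching $M$ and a vertex cover $C$ with $|C|\le|M|+f$.
\end{proposition}
\begin{proof}
We may assume that $N\ge n$ and that $n$ is large. Let $\lambda=1+12(N/f)\ln N=\Oh(k)$. For a vector $y\ge0$ indexed by the vertices, put
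\[
x_{uv}=e^{\lambda-y_u-y_v}\ \text{ for each edge }uv,\qquad d_v=\sum_{u}x_{uv},\qquad \Phi(y)=\sum_vy_v+\sum_{uv}x_{uv}.
\]
The function $\Phi$ is convex, with gradient $g_v=1-d_v$. Since $g_v\ge0$ when $y_v\ge2\lambda$, it has a minimizer $y^*$ in the box $[0,2\lambda]^N$.

\emph{Minimizing $\Phi$.} Let $Q(\delta)=\sum_{uv}x_{uv}(\delta_u+\delta_v)^2$. For $|t|\le1$ we have $1-t+t^2/3\le e^{-t}\le1-t+t^2$. Hence, for $\|\delta\|_\infty\le1/2$,
\begin{equation}\label{eq:taylor}
g^\tp\delta+Q(\delta)/3\ \le\ \Phi(y+\delta)-\Phi(y)\ \le\ g^\tp\delta+Q(\delta).
\end{equation}
Start with $y_v=\lambda$ for all $v$. In each iteration the leader collects $g$ and a form $\tilde Q$ with $Q\le\tilde Q\le3Q$. Lemma~\ref{lem:sparsifier} provides this form after a change of sign on one side of the graph. The leader minimizes $g^\tp\delta+\tilde Q(\delta)$ subject to $\|\delta\|_\infty\le1/2$ and $y+\delta\in[0,2\lambda]^N$, and announces $y+\delta$.

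Let $\Delta=\Phi(y)-\Phi(y^*)$ and $\delta^*=(y^*-y)/(4\lambda)$. By convexity and (\ref{eq:taylor}), $g^\tp\delta^*+Q(\delta^*)/3\le-\Delta/(4\lambda)$. The feasible point $\delta^*/9$ therefore has objective value at most $-\Delta/(36\lambda)$. By (\ref{eq:taylor}) again, each iteration multiplies $\Delta$ by at most $1-1/(36\lambda)$. Initially $\Delta\le N^{O(1)}$. So after $O(\lambda\log N)$ iterations $\Delta\le\theta^2$, where $\theta=1/(5\lambda N)$.

All numbers remain bounded by $N^{O(1)}$. We round $y$, $g$ and the weights to multiples of $N^{-c}$. This adds an error $N^{-c+O(1)}$ per iteration, which is negligible for a large constant $c$.

Adding $t$ to $y_v$ changes $\Phi$ by at most $t-d_v(t-t^2)$ when $|t|\le1$. At the final point this change is at least $-\theta^2$ whenever $y_v+t\ge0$. Taking $t=\pm\theta$ gives
\begin{equation}\label{eq:slack}
d_v\le1+3\theta\ \text{ for all }v,\qquad d_v\ge1-2\theta\ \text{ if }y_v\ge\theta.
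\end{equation}
Let $m=\sum_{uv}x_{uv}$, and note that $m\le N$.

\emph{The cover.} By (\ref{eq:slack}) and the concavity of $x\ln(1/x)$,
\[
\sum_vy_v\le1+\sum_vy_vd_v=1+\sum_{uv}x_{uv}(\lambda-\ln x_{uv})\le1+\lambda m+N\ln N.
\]
Also $x_{uv}\le e$, so $y_u+y_v\ge\lambda-1$ on every edge. Thus $y'=y/(\lambda-1)$ is a fractional cover of weight at most $m+f/4$. For $t\in(0,1)$, the left vertices with $y'_u\ge t$ and the right vertices with $y'_v\ge1-t$ form a cover. Its average size over $t$ is at most the weight of $y'$. The leader takes the best $t$.

\emph{The matching.} Send each edge to the leader independently with probability $\min\{1,8Nx_{uv}/f\}$. W.h.p.\ this sends $O(N^2/f)=\Oh(nk)$ edges. By (\ref{eq:slack}), a set of at most $m-f/2$ vertices leaves uncovered edges of total weight at least $f/2-1\ge f/4$. So it covers the sample with probability at most $e^{-2N}$. By a union bound over the $2^N$ sets and K\H{o}nig's theorem, the sample w.h.p.\ contains a matching with more than $m-f/2$ edges.
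\end{proof}

Applied to a split graph, Proposition~\ref{prop:approx} gives, by Lemma~\ref{lem:split}, some number $p$ of disjoint $S$--$T$ paths and a separation $(L,Z,R)$ with $|Z|\le p+f$.

\section{Reduction to Almost Acyclic Graphs}\label{sec:reduction}
In this section we turn an arbitrary directed graph $D=(V,E)$ on $n$ vertices into a graph to which Proposition~\ref{prop:dag} applies. We set $K=2^{\ceil{\sqrt{\log_2n}}}$ and assume that $n$ is large. A \emph{flow} is a nonnegative function on the arcs. Its \emph{load} is the largest inflow or outflow of a vertex.

\subsection{One level of the hierarchy}
In the \emph{cut-matching game} on $2m$ tokens, each round consists of two moves. The first player divides the tokens into equal halves $A$ and $\bar A$. The second player answers with a perfect matching between the halves.

\begin{lemma}[\cite{KRV}]\label{lem:KRV}
There is $\tau=O(\log^2n)$ such that, for every $m\le n$, the first player can force the following within $\tau$ rounds. In the union of the matchings, counted with multiplicity, every token set $U$ has at least $\frac12\min\{|U|,2m-|U|\}$ edges to its complement.
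\end{lemma}
The strategy in \cite{KRV} is randomized. The game is finite and has perfect information, so a deterministic winning strategy exists as well, and the leader can find it. We also need a pruning lemma.

\begin{lemma}\label{lem:prune}
Consider a directed multigraph on $2m$ tokens in which at least $\frac14\min\{|U|,2m-|U|\}$ arcs leave, and at least that many enter, every set $U$. Let $g\le m/24$ of its arcs be called \emph{fake} and the others \emph{real}. Then there is a set $\Omega$ of all but at most $24g$ tokens such that every $U\subseteq\Omega$ sends at least $\frac1{24}\min\{|U|,|\Omega\setminus U|\}$ real arcs to $\Omega\setminus U$.
\end{lemma}
\begin{proof}
Start with all tokens in $\Omega$. Suppose that some $U\subseteq\Omega$ with $|U|\le|\Omega|/2$ sends fewer than $|U|/24$ real arcs to $\Omega\setminus U$. Then move $U$ from $\Omega$ to a set $U_{\rm out}$. If instead it receives fewer than $|U|/24$ real arcs from $\Omega\setminus U$, move it to a set $U_{\rm in}$. When no move is possible, $\Omega$ has the stated expansion.

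Let $z=|U_{\rm out}|+|U_{\rm in}|$. We show by induction that $z\le24g$. This bound gives $z\le m$ before a move, so $z\le3m/2$ after it. Every real arc leaving $U_{\rm out}$ or entering $U_{\rm in}$ was counted in the move that first removed one of its endpoints. So at most $g+z/24$ arcs leave $U_{\rm out}$, and at most that many enter $U_{\rm in}$. The larger of the two sets has at least $z/2$ tokens, and its complement has at least $m/2\ge z/3$. Hence $z/12\le g+z/24$, that is, $z\le24g$.
\end{proof}

\begin{proposition}\label{prop:level}
Let $\kappa=48\tau K$. Given $X\subseteq V$, the leader can w.h.p.\ obtain in $\Oh(k)$ rounds a set $X'\subseteq V$, an ordered partition of $V\setminus X'$, and a set $H$ of $\Oh(n)$ arcs of $D$ with the following properties.
\begin{itemize}
\item[(i)] No arc goes from a part to an earlier part.
\item[(ii)] $|X'|\le|X|/\sqrt K+\Oh(f)$.
\item[(iii)] Let $b\colon V\to[-1,1]$ vanish outside $X\setminus X'$ and sum to zero on each part. Then there is a flow in $H$ of load at most $\kappa$ with net outflow $b(v)$ at each vertex $v$.
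\end{itemize}
\end{proposition}
\begin{proof}
Call the vertices of $X$ \emph{terminals}, and let $\eta=1/(96\tau K)$. We maintain an ordered list of disjoint \emph{clusters}, starting with the single cluster $V$ and with $X'=\emptyset$. A cluster with at most one terminal is finished. In each \emph{stage}, all unfinished clusters start a new cut-matching game and play in parallel. A cluster with $m$ terminals uses two tokens per terminal.

Consider a cluster $C$ and the halves $A,\bar A$ chosen by Lemma~\ref{lem:KRV}. Replace each vertex of $D[C]$ by $K$ \emph{twins}, with all arcs between the twins of adjacent vertices. Make each token of $A$ a source with arcs to all twins of its terminal. Make each token of $\bar A$ a sink with arcs from all twins of its terminal. The disjoint union of these graphs has at most $(K+2)n$ vertices, and we apply Proposition~\ref{prop:approx} to its split graph. Each cluster obtains some number $p$ of disjoint paths and a separation $(L,Z,R)$. The differences $|Z|-p$ are nonnegative and sum to at most $f$. There are three cases.

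\emph{Case 1: $p\ge(1-2\eta)m$.} Each path gives a real arc from a token of $A$ to a token of $\bar A$. We complete these arcs to a perfect matching with at most $2\eta m$ fake arcs. The paths project to walks in $D[C]$ that together visit each vertex at most $K$ times.

\emph{Case 2: $p<(1-2\eta)m$ and $|Z|>(1-\eta)m$.} We put all terminals of $C$ in $X'$ and declare $C$ finished. Here $|Z|-p>\eta m$, so one call to Proposition~\ref{prop:approx} puts at most $f/\eta$ terminals in $X'$.

\emph{Case 3: $p<(1-2\eta)m$ and $|Z|\le(1-\eta)m$.} Let $L'$ consist of the vertices with a twin in $L$, let $Z'$ consist of those with all twins in $Z$, and let $R'$ be the rest of $C$. Each vertex of $R'$ has a twin in $R$, so no arc goes from $L'$ to $R'$. We end the game, put $Z'$ in $X'$, and replace $C$ by $R',L'$ in this order.

Let $\alpha$ sources lie in $L$ and $\beta$ sinks lie in $R$. Then $|Z|\ge(m-\alpha)+(m-\beta)+K|Z'|$, which gives
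\[
\min\{\alpha,\beta\}\ge\alpha+\beta-m\ge\eta m+K|Z'|.
\]
The terminal of a source in $L$ has no twin in $R$, so it lies in $L'\cup Z'$. Likewise the terminal of a sink in $R$ lies in $R'\cup Z'$. Therefore
\begin{equation}\label{eq:balance}
\min\{|X\cap L'|,|X\cap R'|\}\ge\eta m/2+(K/2-1)|Z'|.
\end{equation}

For the clusters in Case 1 we repeat the computation with $A$ and $\bar A$ exchanged. If Case 1 occurs again, the round is complete, and the first of the two matchings is the answer in the game.

Suppose that a cluster completes all $\tau$ rounds. In the union of its $2\tau$ directed matchings, each token has in-degree and out-degree $\tau$. So equally many arcs leave and enter each set. By Lemma~\ref{lem:KRV}, we can apply Lemma~\ref{lem:prune} with $g\le4\tau\eta m$. It removes at most $24g\le m/K$ tokens. We put their terminals in $X'$, add the arcs of all walks of this game to $H$, and declare the cluster finished.

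At the end, the parts are the finished clusters with the vertices of $X'$ removed. Property (i) holds by construction, and $|H|\le2\tau Kn$. By (\ref{eq:balance}), a new cluster has at most a fraction $1-\eta/2$ of the terminals of its parent. So there are $O(\eta^{-1}\log n)$ stages and $n^{o(1)}$ calls to Proposition~\ref{prop:approx}. This gives the round complexity.

For (ii), Case 2 contributes $\Oh(f)$ vertices and pruning contributes at most $|X|/K$. Charge each set $Z'$ to the terminals of the side that has fewer of them. A terminal is charged at most $\log_2n$ times, so by (\ref{eq:balance}) Case 3 contributes $O(|X|\log n/K)$ vertices.

For (iii), note that $b$ vanishes outside the clusters that completed a game. In such a cluster, place $b(v)$ on one token of each remaining terminal $v$. Every $U\subseteq\Omega$ then has total demand at most $\min\{|U|,|\Omega\setminus U|\}$. By Lemma~\ref{lem:prune} and the max-flow min-cut theorem, the demand can be routed with at most $24$ units on each real arc. Replacing the arcs by their walks gives a flow of load at most $24\cdot2\tau K=\kappa$. It stays inside the cluster, and the clusters are disjoint.
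\end{proof}

\subsection{The almost acyclic graph}
We now iterate Proposition~\ref{prop:level} and unfold the resulting hierarchy, in the manner of \cite{HJS}.

\begin{proposition}\label{prop:lift}
There is $\chi=n^{o(1)}$ such that the following can be constructed w.h.p.\ in $\Oh(k)$ rounds: a directed graph $\Gamma$ whose $\Oh(n)$ vertices are copies of vertices of $D$, a set $B$ of $\Oh(f)$ vertices of $\Gamma$, and a topological order of $\Gamma-B$. They have two properties.
\begin{itemize}
\item[(a)] For every path of $D$ there is a path of $\Gamma$ from a copy of its first vertex to a copy of its last vertex that uses only copies of its vertices.
\item[(b)] Let $S,T\subseteq V$ be disjoint. From $d$ disjoint paths of $\Gamma$ leading from copies of $S$ to copies of $T$, the leader can locally compute at least $d/\chi$ disjoint $S$--$T$ paths of $D$.
\end{itemize}
\end{proposition}
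\begin{proof}
Let $X_0=V$ and $h=\ceil{2\sqrt{\log_2n}}$. For $0\le i<h$, apply Proposition~\ref{prop:level} to $D$ and $X_i$. Call the resulting set $X_{i+1}$, and call the parts of $V\setminus X_{i+1}$ the parts of \emph{level} $i$. Since $K^{h/2}\ge n$, the set $B=X_h$ has size $\Oh(f)$. The leader announces all the sets and partitions. A \emph{jump} of level $i$ is an arc between two distinct vertices of $X_i$ in the same part of level $i$. Let $D^+$ be $D$ with all jumps added.

For each $v\notin X_i$ we define a set $\Sigma_i(v)$ of at most $2^i$ integer sequences, called \emph{keys}. Nothing has to be defined for $i=0$. If $v\notin X_{i+1}$ lies in the $c$-th part of level $i$, let
\[
\Sigma_{i+1}(v)=\begin{cases}\{(c,2),\,(c,3)\}&\text{if }v\in X_i,\\
\{(c,1,\sigma),\,(c,4,\sigma):\sigma\in\Sigma_i(v)\}&\text{if }v\notin X_i.\end{cases}
\]
Keys are compared lexicographically. The graph $\Gamma$ has one copy of each vertex of $B$, and a copy $(v,\sigma)$ for each $v\notin B$ and $\sigma\in\Sigma_h(v)$. For each arc $uv$ of $D^+$ with $u,v\notin B$, it has the arcs from $(u,\sigma)$ to $(v,\sigma')$ with $\sigma<\sigma'$. For each arc $uv$ of $D^+$ with an endpoint in $B$, it has all arcs from copies of $u$ to copies of $v$. Sorting by keys gives a topological order of $\Gamma-B$. Each node knows the arcs at the copies of its own vertex.

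For (a), we prove the following claim by induction on $i$. For every path of $D-X_i$ there is a path of $D^+$ with the same endpoints, on a subset of its vertices, along which one can choose strictly increasing keys from $\Sigma_i$. For $i=0$ there is no such path and nothing to prove.

By (i), a path of $D-X_{i+1}$ consists of segments that lie in parts of level $i$ with increasing indices. Consider the segment in part $c$. If it avoids $X_i$, apply the induction hypothesis and prefix the keys with $(c,1)$. Otherwise let $u$ and $v$ be its first and last vertices in $X_i$. Treat the portion before $u$ by induction, with prefix $(c,1)$. Give $u$ the key $(c,2)$. If $v\ne u$, jump to $v$ and give it the key $(c,3)$. Treat the portion after $v$ by induction, with prefix $(c,4)$. This proves the claim. Property (a) follows by applying the claim with $i=h$ to the maximal subpaths that avoid $B$.

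For (b), project the $d$ paths to $D^+$. This gives an $S$--$T$ flow of value $d$ and load at most $2^h$. Assign each jump that it uses to one of its levels. Let $b_i(v)$ be the net outflow of $v$ along the jumps assigned to level $i$. The function $b_i/2^h$ satisfies the hypothesis of (iii). So these jumps can be replaced by a flow of load at most $2^h\kappa$ in the arc set $H$ of level $i$. Doing this for all levels gives an $S$--$T$ flow of value $d$ and load at most $\chi=2^h(1+h\kappa)=n^{o(1)}$. It uses only arcs of $D$ that the leader knows. In the graph formed by these arcs, every vertex set meeting all $S$--$T$ paths has size at least $d/\chi$. By Menger's theorem this graph contains that many disjoint $S$--$T$ paths.
\end{proof}

\section{Bipartite Matching and Applications}\label{sec:main}
\subsection{Proof of Theorem~\ref{th:main}}
We can now state and prove our main result in full.

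\begin{maintheorem}
Let $\gamma\in(0,1)$ be a constant with $\omega(\gamma)\le3-\gamma$, and let $\rho=(1-\gamma)/(3-\gamma)$. In the congested clique model, a maximum matching and a minimum vertex cover of an unweighted bipartite graph can be found w.h.p.\ in $n^{\rho+o(1)}$ rounds.
\end{maintheorem}

By (\ref{eq:rect}) we may take $\gamma=(2+\sqrt2)/4$. This gives
\[
\rho=\frac{9-4\sqrt2}{49}<0.0683,
\]
which is the simplified version. If $\omega>2$, convexity alone gives $\omega(\gamma)\le2+\gamma(\omega-2)$. We may then take $\gamma=1/(\omega-1)$, and $\rho=(\omega-2)/(3\omega-4)<1-2/\omega$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
\begin{itemize}
\item[1.] Compute a matching $M$ by Proposition~\ref{prop:approx}.
\item[2.] Repeat $\ceil{\chi\ln n}+1$ times:
\begin{itemize}
\item[2.1] The leader announces $M$. Construct $\Gamma$ from $D_M$ by Proposition~\ref{prop:lift}.
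\item[2.2] Find disjoint paths of $\Gamma$ from copies of $S$ to copies of $T$ by Proposition~\ref{prop:dag}.
\item[2.3] The leader turns them into disjoint $S$--$T$ paths of $D_M$ and augments $M$.
\end{itemize}
\item[3.] Construct $\Gamma$ for the final matching, and use it to find the set $U$ of vertices reachable from $S$ in $D_M$. Output $M$ and the cover formed by the left vertices outside $U$ and the right vertices in $U$.
\end{itemize}
\end{minipage}}
\caption{Algorithm for maximum matching and minimum vertex cover in a bipartite graph.}\label{fig:main}
\end{figure}

\begin{proof}
For a matching $M$, let $D_M$ be obtained by directing the edges of $M$ from right to left and all other edges from left to right. Let $S$ and $T$ be the sets of unmatched left and right vertices. The $S$--$T$ paths of $D_M$ are the augmenting paths. If $M$ is $d$ edges short of a maximum matching, there are $d$ disjoint such paths. The algorithm is given in Figure~\ref{fig:main}.

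After Step 1 we have $d\le f$, since no matching is larger than a vertex cover. By Proposition~\ref{prop:lift}(a), $\Gamma$ contains $d$ disjoint paths from copies of $S$ to copies of $T$. So Step 2.2 finds at least $d$ paths, and by Proposition~\ref{prop:lift}(b), Step 2.3 enlarges $M$ by at least $d/\chi$ edges. After Step 2 we thus have $d\le f(1-1/\chi)^{\chi\ln n+1}<1$, so $M$ is maximum.

By Proposition~\ref{prop:lift}(a), and (b) with $d=1$, a vertex is reachable from $S$ in $D_M$ if and only if one of its copies is reachable from the copies of $S$ in $\Gamma$. Proposition~\ref{prop:dag} therefore gives $U$. The cover in Step 3 is the minimum cover from the usual proof of K\H{o}nig's theorem. The algorithm makes $n^{o(1)}$ calls to procedures that take $\Oh(k)$ rounds, and $k=n^\rho$.
\end{proof}

\subsection{Disjoint paths and the structure of maximum matchings}
In both corollaries $\rho$ is as in the complete version of Theorem~\ref{th:main}.

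\begin{corollary}\label{cor:paths}
For vertex sets $S,T$ of an unweighted directed graph, the following can be found w.h.p.\ in $n^{\rho+o(1)}$ rounds: a maximum family of vertex-disjoint $S$--$T$ paths, a minimum set of vertices meeting all $S$--$T$ paths, and the set of vertices reachable from $S$.
\end{corollary}
\begin{proof}
Each vertex of $S\cap T$ is taken as a path of length zero, put in the separator, and deleted. Then apply Theorem~\ref{th:main} to the split graph and use Lemma~\ref{lem:split}. The reachability computation of Step 3 works in any directed graph.
\end{proof}

\begin{corollary}\label{cor:GE}
The Gallai--Edmonds decomposition of a bipartite graph can be found w.h.p.\ in $n^{\rho+o(1)}$ rounds. If the graph has a perfect matching, so can the set of edges that lie in some perfect matching.
\end{corollary}
\begin{proof}
Let $M$ be a maximum matching. The vertices missed by some maximum matching are the left vertices reachable from $S$ in $D_M$ and the right vertices from which $T$ is reachable. This set and its neighborhood determine the decomposition. If $M$ is perfect, an edge outside $M$ lies in a perfect matching exactly when its endpoints are in the same strongly connected component of $D_M$. Schudy~\cite{Schudy} computes these components w.h.p.\ from polylogarithmically many reachability queries in subgraphs of $D_M$ or of its reverse. The leader runs his algorithm, and the queries are answered by Corollary~\ref{cor:paths}.
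\end{proof}

We do not know whether Theorem~\ref{th:main} extends to non-bipartite graphs. Proposition~\ref{prop:lift}(b) rounds a flow of small load to disjoint paths, and this step fails in the presence of odd-set constraints. The recent extension of combinatorial flow techniques to skew-symmetric flows~\cite{LLZ} may be a starting point.

\end{document}
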